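# Model-free fast charging of lithium-ion batteries with optimal regret and no overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghavian, Andersson and Johansson tune a charging controller by online gradient descent. When the optimal parameters drift by $O(t^{-\mu_2})$ per sample, they obtain regret $O(t_f^{\max\{1/2,\,1-\mu_2/2\}})$, and they ask whether the constraints can be respected during learning. We give a set-membership algorithm that, given bounds on the drift and on the output slopes, violates a constraint only when every available current does. Its regret is $O(t_f^{1-\mu_2})$ for $\mu_2<1$, logarithmic for $\mu_2=1$, and bounded for $\mu_2>1$. These orders are optimal even when violations are allowed. For controllers that are affine in $m$ parameters, we also determine the cost of uncertain slopes. It is a constant factor for $m\le3$, and for $m\ge 4$ it grows as the power $(m-3)/2$ of the slope ratio.

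## I. INTRODUCTION

The charging time of an electric vehicle is set by the limits on current, voltage and temperature that protect its cells. In many battery models the fastest protocol is of bang-ride form: it always applies the largest current these limits permit [2], [3]. Computing that current requires a model and a state estimate, and both deteriorate as the cells age.

Taghavian, Andersson and Johansson [1] avoid the model by adapting the parameters of a feedback controller with online gradient descent [4]. Their main theorem bounds the regret in the squared constraint error, assuming that the optimal parameters move by $O(t^{-\mu_2})$ per sample. Their controller can overshoot the limits. They leave constraint satisfaction at all times as an open problem, and caution that it might force a large regret.

Dynamic regret is usually expressed through the horizon $t_f$ and the path length $P$ of the comparator. Against arbitrary comparators, the optimal order is $\sqrt{t_f(1+P)}$ for convex losses [5]. For exp-concave losses in fixed dimension it is $1+t_f^{1/3}P^{2/3}$, up to logarithms [6], [7]. Against the minimizers, Yang et al. [8] obtain $O(1+P)$, either with full information or with exact gradients of smooth convex losses whose gradients vanish at the minimizers. None of these results enforces an unknown constraint. Hamoud, Usmanova and Levy [9] achieve zero violation when the constraint function changes slowly and is revealed after each round. In charging, the constraint on the parameters can change abruptly, only one of its values is measured, and the gradient magnitude is unknown.

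In this paper, we attain regret $O(1+P)$ without overshoot. The losses need not be smooth, the controller may saturate, and convexity is unnecessary for affine structures such as PI control. The resulting orders are as follows.

| Drift | Theorem 1 of [1], best step size | This paper (optimal) |
|---|---|---|
| $0<\mu_2<1$ | $t_f^{1-\mu_2/2}$ | $t_f^{1-\mu_2}$ |
| $\mu_2=1$ | $t_f^{1/2}$ | $\log t_f$ |
| $\mu_2>1$ | $t_f^{1/2}$ | $1$ |

The algorithm uses bounds on the drift and on the output slopes. If only $\mu_2$ is known, which is what the step-size tuning in [1] uses, the same orders hold with finitely many overshoots.

Two of the ingredients are classical. Cutting a parameter set with data and enlarging it for drift is set-membership estimation [10], and acting pessimistically over such a set is common in safe learning; see, e.g., [11]. The analysis builds on contextual search for a fixed target, where Paes Leme and Schneider [12] use intrinsic volumes as potentials, and Liu, Paes Leme and Schneider [13] use volumes of parallel bodies at many scales. Our new tool is a single potential that controls all these scales and grows only linearly when the set is enlarged.

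Section II states the problem. Section III gives the algorithm and its regret bounds, Section IV constructs matching worst-case examples, and Section V concludes.

## II. FAST CHARGING AND OVERSHOOT

We use the setting of [1]. The battery obeys

$$x_{t+1}=f(x_t,u_t),\qquad y_{i,t}=h_i(x_t,u_t),\quad i=1,\dots,p,\tag{1}$$

where $u_t\in\mathbb R$ is the current, and $f$, $h_i$ and $x_t$ are unknown. The constraints are $y_{i,t}\le\bar y_i$, the first being $u_t\le u_{\max}$.

The controller applies $u_t=C_t(\theta_t)$. Here $C_t=C(\mathcal H_t,\cdot)$ is a known continuous function determined by the measured history $\mathcal H_t$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^m$ of diameter $D>0$, so the available currents form an interval $C_t(\Theta)=[a_t,b_t]$.

**Assumption 1.** Each $h_i(x_t,\cdot)$ is differentiable and strictly increasing on $[a_t,b_t]$.

For weights $\gamma_i>0$, the error of the active constraint is

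$$E_t(u)=\min_i\gamma_i\bigl(\bar y_i-h_i(x_t,u)\bigr).\tag{2}$$

This function is continuous and strictly decreasing, and $u$ is feasible exactly when $E_t(u)\ge0$. After applying $u_t$, the controller measures $e_t=E_t(u_t)$. The cost and the regret are

$$J_t(\theta)=E_t(C_t(\theta))^2,\qquad \rho_t=J_t(\theta_t)-J_t(\theta_t^\star),\qquad \mathcal R_{t_f}=\sum_{t=0}^{t_f}\rho_t,\tag{3}$$

where $\theta_t^\star$ minimizes $J_t$ over $\Theta$.

The current $u_t^\star=C_t(\theta_t^\star)$ is the bang-ride current clipped to $[a_t,b_t]$. It is the zero of $E_t$ if there is one. It equals $b_t$ if $E_t$ is positive throughout, and $a_t$ if $E_t$ is negative throughout. In all cases $E_t^2$ is strictly decreasing to the left of $u_t^\star$ and strictly increasing to its right.

We say that sample $t$ *overshoots* if $u_t>u_t^\star$. This is equivalent to the observable event that $e_t<0$ and $u_t>a_t$. A sample without overshoot therefore satisfies all constraints, unless no $\theta\in\Theta$ does.

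**Assumption 2.** There are constants $0\le\underline c\le\bar c$ such that, for all $t$ and $a_t\le u\le v\le b_t$,

$$\underline c\,(v-u)\le E_t(u)-E_t(v)\le\bar c\,(v-u).\tag{4}$$

This holds if every slope $\gamma_i\,\partial h_i/\partial u$ lies in $[\underline c,\bar c]$. We write $\kappa=\bar c/\underline c\in[1,\infty]$.

**Assumption 3.** Some choice of minimizers satisfies $\|\theta_{t+1}^\star-\theta_t^\star\|\le\varepsilon_t$ for all $t$.

Put $P_t=\sum_{k<t}\varepsilon_k$. As in [1], the assumptions and the regret refer to the state trajectory that is actually realized.

The cost in [1] can also be read with the index in (2) frozen at the constraint that is active for $u_t$. Theorems 1 and 2 hold for that reading too, because their proofs use only the stated properties of $E_t$ and the identity $e_t=E_t(u_t)$.

## III. MODEL-FREE CHARGING WITHOUT OVERSHOOT

We treat two cases. In the *convex case*, every $J_t$ is convex and $\kappa<\infty$. In the *affine case*, every $C_t$ is affine and $J_t$ may be nonconvex. The closed unit ball of $\mathbb R^m$ is denoted by $B$, and its volume by $\omega_m$.

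### A. Parameter set updates

The algorithm maintains a set $S_t$ that contains $\theta_t^\star$, starting from $S_0=\Theta$. After each measurement it computes

$$d_t=\min\bigl\{\max\{e_t,0\}/\bar c,\;b_t-u_t\bigr\},\tag{5}$$

which is an amount by which the current could have been raised without overshoot. It then sets

$$S_t'=\{\theta\in S_t:\ d_t\le C_t(\theta)-u_t\le\kappa d_t\},\qquad S_{t+1}=(S_t'+\varepsilon_tB)\cap\Theta.\tag{6}$$

When $\kappa=\infty$, the upper bound $\kappa d_t$ is omitted, here and below.

### B. Cautious constraint riding

For a nonlinear structure, convexity of $J_t$ rules out some candidates for $\theta_t^\star$ before any current is applied. Let $A_t$ be the closed set of all $\theta\in\Theta$ such that

$$\bigl|C_t(\theta+\lambda(\theta'-\theta))-C_t(\theta)\bigr|\le\frac{|C_t(\theta')-C_t(\theta)|}{2\kappa}\quad\text{for every }\theta'\in\Theta,\tag{7}$$

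where

$$\lambda=\frac1{4\kappa^4}\ \text{ in the convex case},\qquad \lambda=\frac1{2\kappa}\ \text{ in the affine case}.\tag{8}$$

In the affine case $A_t=\Theta$, and we take this as the definition when $\kappa=\infty$.

**Algorithm 1: Bang-ride control from below.**

*Input:* $\underline c$, $\bar c$ and $(\varepsilon_t)$. Set $S_0=\Theta$. For $t=0,1,\dots$:

1. Let $\theta_t$ minimize $C_t$ over $S_t\cap A_t$, or over $\Theta$ if that intersection is empty.
2. Apply $u_t=C_t(\theta_t)$ and measure $e_t$.
3. Compute $d_t$, $S_t'$ and $S_{t+1}$ from (5) and (6).

In the affine case, step 1 is a convex program over parameter paths, with two linear inequalities and one norm constraint per past sample. For $C_t(\theta)=\theta$ and $\Theta=[0,u_{\max}]$, the algorithm reduces to the integrator $u_{t+1}=\max\{0,u_t+d_t-\varepsilon_t\}$.

**Lemma 1.** *Let Assumptions 1–3 hold, in the convex or the affine case. Then $S_t$ and $S_t'$ are compact and convex, $\theta_t^\star\in S_t'\cap A_t$, and*

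$$0\le d_t\le u_t^\star-u_t\le\kappa d_t,\tag{9}$$

$$\rho_t\le2\bar c\,e_td_t.\tag{10}$$

*In particular, Algorithm 1 never overshoots.*

*Proof.* We first show that $\theta_t^\star\in A_t$ in the convex case. Put

$$e^\star=|E_t(u_t^\star)|,\qquad \Delta(\theta)=|E_t(C_t(\theta))-E_t(u_t^\star)|.$$

Either $e^\star=0$, or $E_t$ has constant sign and its modulus is smallest at $u_t^\star$. Hence $|E_t(C_t(\theta))|=e^\star+\Delta(\theta)$, and

$$J_t(\theta)-J_t(\theta_t^\star)=\psi(\Delta(\theta)),\qquad\psi(z)=2e^\star z+z^2.$$

For $\theta_\lambda=\theta_t^\star+\lambda(\theta'-\theta_t^\star)$, convexity gives

$$\psi(\Delta(\theta_\lambda))\le\lambda\psi(\Delta(\theta'))\le\psi\bigl(\sqrt\lambda\,\Delta(\theta')\bigr).$$

Since $\psi$ is strictly increasing on $[0,\infty)$, (4) yields

$$|C_t(\theta_\lambda)-u_t^\star|\le\kappa\sqrt\lambda\,|C_t(\theta')-u_t^\star|.$$

This is (7), because $\kappa\sqrt\lambda=1/(2\kappa)$.

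Now suppose inductively that $S_t$ is compact, convex and contains $\theta_t^\star$. Step 1 then gives $u_t\le u_t^\star$.

If $u_t=u_t^\star$, then $e_t\le0$ or $u_t=b_t$. Thus $d_t=\rho_t=0$, and (9) and (10) hold.

If $u_t<u_t^\star$, then $e_t>E_t(u_t^\star)\ge0$, and (4) gives

$$u_t^\star-u_t\le\min\{e_t/\underline c,\;b_t-u_t\}\le\kappa d_t.$$

Moreover, either $u_t^\star=b_t$, or $E_t(u_t^\star)=0$ and so $u_t^\star-u_t\ge e_t/\bar c$. This proves (9). For (10), if $d_t=e_t/\bar c$, then $\rho_t\le e_t^2=\bar c\,e_td_t$. Otherwise $d_t=b_t-u_t\ge u_t^\star-u_t$, and

$$\rho_t\le2e_t\bigl(e_t-E_t(u_t^\star)\bigr)\le2\bar c\,e_td_t.$$

By (9), $\theta_t^\star\in S_t'$, so $\theta_{t+1}^\star\in S_{t+1}$. Both sets are compact. For their convexity, it suffices that $\{\theta\in\Theta:v\le C_t(\theta)\le v'\}$ is convex whenever $v\le u_t^\star\le v'$. This is clear in the affine case.

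In the convex case, suppose that a segment with endpoints in this set contains a point $z$ with $C_t(z)<v$. By continuity, $C_t=v$ at some point on each side of $z$. At those two points $J_t=E_t(v)^2<J_t(z)$, which contradicts convexity. The possibility $C_t(z)>v'$ is excluded in the same way. ∎

### C. A potential for moving sets

We use the following facts from convex geometry [14, Chs. 4, 5, 7]. A compact convex set $S\subset\mathbb R^m$ with nonempty interior satisfies Steiner's formula

$$\operatorname{vol}(S+sB)=\sum_{k=0}^m\binom mk v_k(S)\,s^{m-k},\qquad s\ge0.\tag{11}$$

The mixed volumes $v_k$ are positive, translation invariant and monotone under inclusion, with $v_0=\omega_m$. They obey the Aleksandrov–Fenchel inequalities $v_k^2\ge v_{k-1}v_{k+1}$ for $0<k<m$.

The ratios $r_k=v_k/v_{k-1}$ therefore satisfy $r_1\ge\dots\ge r_m>0$. Define

$$\Phi(S)=\sum_{k=1}^m\beta_k\,r_k(S),\qquad\beta_k=\sum_{j=k}^m\frac{m-j+1}{j}.\tag{12}$$

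For a nonempty compact convex set with empty interior, put $\Phi(S)=\lim_{\epsilon\downarrow0}\Phi(S+\epsilon B)$.

**Lemma 2.** *Let $S'\subseteq S$ be nonempty compact convex sets. Then:*

*(i) $0\le\Phi(S)\le m^3\operatorname{diam}S$.*

*(ii) $\Phi(S+\varepsilon B)\le\Phi(S)+m^3\varepsilon$ for all $\varepsilon\ge0$.*

*(iii) For every $s>0$,*

$$\Phi(S)-\Phi(S')\ge s\log\frac{\operatorname{vol}(S+sB)}{\operatorname{vol}(S'+sB)}\ge0.$$

*Proof.* Assume first that the sets have nonempty interior. Note that

$$\sum_{k=1}^m k\beta_k=\sum_{j=1}^m\frac{(m-j+1)(j+1)}2\le m^3.$$

The set $S$ lies in a ball of radius $\operatorname{diam}S$, so $r_k\le r_1\le\operatorname{diam}S$. This gives (i).

For (ii), the volume of $S+(\varepsilon+s)B$ has equal derivatives in $\varepsilon$ and in $s$. Comparing coefficients in (11) shows that $dv_k/d\varepsilon=kv_{k-1}$ along the family $S+\varepsilon B$. Since $v_{k-1}$ is nondecreasing, $dr_k/d\varepsilon\le k$, and (ii) follows.

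For (iii), interpolate the coefficients geometrically:

$$v_k(\tau)=v_k(S')^{1-\tau}v_k(S)^\tau,\qquad \ell_k=\log\frac{v_k(S)}{v_k(S')}\ge0,\qquad\tau\in[0,1].$$

The ratios $r_k(\tau)=v_k(\tau)/v_{k-1}(\tau)$ remain nonincreasing in $k$. Let $\varphi(\tau)=\sum_k\beta_kr_k(\tau)$. Using $\ell_0=0$ and the convention $\beta_{m+1}=r_{m+1}=0$, we get

$$\varphi'=\sum_{k=1}^m\beta_kr_k(\ell_k-\ell_{k-1})=\sum_{k=1}^m\ell_k(\beta_kr_k-\beta_{k+1}r_{k+1})\ge\sum_{k=1}^m\ell_k\,\frac{m-k+1}k\,r_k.$$

Next let $q_k=\binom mk v_k(\tau)s^{m-k}$ and $V(\tau)=\sum_{k=0}^mq_k$. For $k\ge1$,

$$s\,q_k=\frac{m-k+1}k\,r_k\,q_{k-1}\le\frac{m-k+1}k\,r_k\,V.$$

Consequently $s(\log V)'=\sum_k\ell_k\,sq_k/V\le\varphi'$. Integrating over $[0,1]$ gives (iii).

By (i) and (iii), $\Phi(S+\epsilon B)$ is nonnegative and monotone in $\epsilon$, so the limit defining $\Phi$ for other sets exists. If $S$ has interior, the limit agrees with (12), since $v_k(S+\epsilon B)$ is a polynomial in $\epsilon$. Applying (i)–(iii) to $S'+\epsilon B\subseteq S+\epsilon B$ and letting $\epsilon\downarrow0$ completes the proof. ∎

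Consider any nonempty compact convex sets with $S_t'\subseteq S_t$ and $S_{t+1}\subseteq S_t'+\varepsilon_tB$. Lemma 2 gives $\Phi(S_{t+1})\le\Phi(S_t')+m^3\varepsilon_t$, and hence

$$\sum_{t=t_0}^{t_1}\bigl[\Phi(S_t)-\Phi(S_t')\bigr]\le m^3\Bigl(\operatorname{diam}S_{t_0}+\sum_{t=t_0}^{t_1-1}\varepsilon_t\Bigr).\tag{13}$$

The next lemma bounds the summands from below. Part (b) uses the rounding of a body by a large ball, familiar from Dudley's work on polytope approximation [15].

**Lemma 3.** *Let $S'\subseteq S$ be nonempty compact convex sets, and let $\theta\in S$.*

*(a) If $0<\lambda\le1/2$ and $\delta$ is the distance between $S'$ and $W=\theta+\lambda(S'-\theta)$, then*

$$\Phi(S)-\Phi(S')\ge\lambda^m\delta/2.$$

*(b) If $\operatorname{diam}S\le R$, $R>0$ and $\eta=\operatorname{dist}(\theta,S')$, then*

$$\Phi(S)-\Phi(S')\ge\frac{\omega_{m-1}}{m2^m\omega_m}\,R\,(\eta/R)^{(m+1)/2}.$$

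*Proof.* (a) Assume $\delta>0$ and take $s=\delta/(1+\lambda)$. The sets $S'+sB$ and $W+\lambda sB$ lie in $S+sB$ and have disjoint interiors. The second is a copy of the first, scaled by $\lambda$. By Lemma 2(iii), the potential drops by at least

$$s\log(1+\lambda^m)\ge\tfrac23\delta\cdot\tfrac34\lambda^m.$$

(b) Assume $\eta>0$. There is a unit vector $n$ with $\langle n,\theta'-\theta\rangle\ge\eta$ for all $\theta'\in S'$. The cap

$$\{\theta+z:\ \|z\|\le R,\ \langle n,z\rangle<\eta-R\}$$

lies in $S+RB$ and misses $S'+RB$. Since $\eta\le R$, its closure contains a cone of height $\eta$ and base radius $\sqrt{R\eta}$. Its volume is thus at least $\omega_{m-1}(R\eta)^{(m-1)/2}\eta/m$.

Also $\operatorname{vol}(S+RB)\le\omega_m(2R)^m$. The claim follows from Lemma 2(iii) with $s=R$ and the inequality $\log(x/y)\ge(x-y)/x$. ∎

### D. Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold with $\underline c>0$, and let every $J_t$ be $\Lambda$-Lipschitz on $\Theta$. In both the convex and the affine case, Algorithm 1 never overshoots, and for every $t_f$,*

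$$\mathcal R_{t_f}\le32\,m^3\kappa^2\lambda^{-m}\,\Lambda\,(D+P_{t_f}).\tag{14}$$

*If every $C_t$ is $L$-Lipschitz, the total shortfall in current also satisfies*

$$0\le\sum_{t=0}^{t_f}(u_t^\star-u_t)\le4\,m^3\kappa\lambda^{-m}L\,(D+P_{t_f}).\tag{15}$$

*In particular, if $\varepsilon_t=O(t^{-\mu_2})$, both bounds are $O(t_f^{1-\mu_2})$ for $\mu_2<1$, $O(\log t_f)$ for $\mu_2=1$, and $O(1)$ for $\mu_2>1$.*

*Proof.* Lemma 1 excludes overshoot and shows that samples with $d_t=0$ contribute to neither sum. For the other samples, put

$$W_t=\theta_t+\lambda(S_t'-\theta_t),\qquad\delta_t=\operatorname{dist}(W_t,S_t').$$

Lemma 3(a) and (13) give

$$\sum_{t\le t_f,\ d_t>0}\delta_t\le2m^3\lambda^{-m}(D+P_{t_f}).\tag{16}$$

Since $\theta_t\in A_t$, relations (6) and (7) imply

$$C_t\le u_t+d_t/2\ \text{ on }W_t,\qquad C_t\ge u_t+d_t\ \text{ on }S_t'.\tag{17}$$

If $C_t$ is $L$-Lipschitz, then $d_t\le2L\delta_t$. Together with (9) and (16), this proves (15).

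For (14), consider the signed cost $E_t(C_t(\theta))\,|E_t(C_t(\theta))|$. It is $\Lambda$-Lipschitz. Indeed, this is immediate for two points of equal sign, and otherwise we split the segment between them at a zero of $J_t$.

Let $\xi=E_t(u_t+d_t/2)$ and $\zeta=E_t(u_t+d_t)$. Evaluating the signed cost at a closest pair of points of $W_t$ and $S_t'$, and using (17), we obtain

$$\Lambda\delta_t\ge\xi|\xi|-\zeta|\zeta|\ge\tfrac12(\xi-\zeta)(|\xi|+|\zeta|).$$

By (4), $\xi-\zeta\ge\underline c\,d_t/2$ and

$$e_t\le\xi+\bar c\,d_t/2\le|\xi|+\kappa(\xi-\zeta)\le2\kappa(|\xi|+|\zeta|).$$

Therefore

$$\underline c\,e_td_t\le8\kappa\Lambda\delta_t.\tag{18}$$

With (10), this gives $\rho_t\le16\kappa^2\Lambda\delta_t$. Summing and using (16) proves (14). ∎

To compare hypotheses, recall that [1] writes $\nabla J_t(\theta_t)=c_tg_t$, where $c_t$ is twice the active slope. It assumes convex costs and $\|g_t\|,|c_t|\le G$, and its proof also takes $c_t\ge\epsilon>0$. These bounds correspond to $\Lambda=G^2$, $\bar c=G/2$ and $\underline c=\epsilon/2$. We need them on all of $\Theta$, whereas [1] imposes them at its own iterates.

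The further condition in [1] that the increments of $c_t/\alpha_t$, with $\alpha_t$ the step size, change sign finitely often is not needed here. For $\mu_2>1$, the bound (14) also gives $\rho_t\to0$ without assuming that a limit exists.

Some prior knowledge is unavoidable if there is to be no overshoot at all: without a drift bound, $u_t^\star$ could equal $a_t$ at any sample. The regret orders do not depend on knowing the constants, as a doubling argument shows.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold with $\varepsilon_t=M_0(t+1)^{-\mu_2}$, where $\mu_2$ is known but $M_0$, $\underline c$, $\bar c$ and $\Lambda$ are not. A restarted version of Algorithm 1 attains the same regret orders and overshoots at most*

$$j_0=\bigl\lceil\log_2\max\{1,M_0,\bar c,1/\underline c\}\bigr\rceil$$

*times over the infinite horizon.*

*Proof.* In stage $j=0,1,\dots$, restart from the set $\Theta$ with slope bounds $2^{-j}$ and $2^j$ and drift bounds $2^j(t+1)^{-\mu_2}$. End the stage after sample $t$ if $S_t\cap A_t$ is empty, if the sample overshoots, or if $S_t'$ is empty or nonconvex.

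By Lemma 1, stage $j_0$ never ends if it is reached. Thus at most $j_0$ samples end a stage. They include all overshoots, and each has regret at most $\Lambda D$.

At any other sample of stage $j$, we have $u_t\le u_t^\star$. The proof of (10) then gives $\rho_t\le2\max\{2^j,\bar c\}e_td_t$. The sets are nonempty and convex, and $\theta_t\in S_t\cap A_t$, so (16) and (17) hold with the constants of that stage.

The derivation of (18) used only (17), the Lipschitz bound and (4). It therefore holds with the true $\underline c$ and $\kappa$. Each of the at most $j_0+1$ stages thus contributes $O(1+P_{t_f})$. ∎

### E. Uncertain slopes

The ratio $\kappa$ can be large. In the equivalent-circuit model of [1], the slope of the temperature output even vanishes for a rested cell at zero current. For affine structures, the dependence on $\kappa$ in (14) can be reduced to its optimal order.

**Theorem 2.** *Let Assumptions 1–3 hold with $\kappa\in[1,\infty]$. Let every $C_t$ be affine and $L$-Lipschitz, and let $e_t\le\bar e$. Then Algorithm 1 never overshoots. There is a constant $M$, depending only on $m,D,L,\bar c,\bar e$, such that $\mathcal R_{t_f}\le M(1+P_{t_f})$ for $m\le3$, and*

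$$\mathcal R_{t_f}\le M(1+P_{t_f})\min\Bigl\{\kappa,\ \Bigl(1+\frac{t_f}{1+P_{t_f}}\Bigr)^{\frac2{m+1}}\Bigr\}^{\frac{m-3}2}\quad\text{for }m\ge4.\tag{19}$$

*Proof.* Rescale the parameters so that $D=1$, and write $P=P_{t_f}$. Implied constants depend only on the quantities listed in the statement. By Lemma 1, there is no overshoot, and only samples with $d_t>0$ matter.

*Saturated samples.* If $d_t=b_t-u_t$, then $C_t=u_t+d_t$ on all of $S_t'$. Lemma 3(a) applies with ratio $1/2$ and $\delta\ge d_t/(2L)$. By (13), these $d_t$ sum to $O(1+P)$. By (10), so do the corresponding regrets.

*Other samples.* Here $d_t=e_t/\bar c$. Put $\eta_t=d_t/L$ and $n_t=\nabla C_t/L$. Then $\rho_t\le\bar c^2L^2\eta_t^2$, $\|n_t\|\le1$, and

$$\eta_t\le\langle n_t,\theta-\theta_t\rangle\le\kappa\eta_t\qquad\text{for all }\theta\in S_t'.\tag{20}$$

In particular, $\eta_t\le\operatorname{dist}(\theta_t,S_t')\le1$. All remaining sums over $t$ run over these samples. Lemma 3(b) and (13) give

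$$\sum_t\eta_t^{(m+1)/2}=O(1+P).\tag{21}$$

For $m\le3$ we have $\eta_t^2\le\eta_t^{(m+1)/2}$, which proves the claim. For $m\ge4$, Hölder's inequality gives

$$\sum_t\eta_t^2=O\Bigl((t_f+1)^{\frac{m-3}{m+1}}(1+P)^{\frac4{m+1}}\Bigr).$$

This proves the bound given by the second entry of the minimum in (19).

It remains to show that $\sum_t\eta_t^2=O(\kappa^{(m-3)/2}(1+P))$ for finite $\kappa$. Samples with $\kappa\eta_t>1$ satisfy $\eta_t^2\le\kappa^{(m-3)/2}\eta_t^{(m+1)/2}$, so (21) covers them. For the rest, fix an integer $j\ge0$ and put

$$w=2^{-j},\qquad\mathcal T_j=\{t:\ w/2<\kappa\eta_t\le w\}.$$

Split $\{0,\dots,t_f\}$ according to the value of $\lfloor P_t/w\rfloor$. This gives at most $1+P/w$ intervals, each with internal drift less than $w$.

On one such interval we use determinant doubling, as in linear bandits [16]. Start with $Q=w^2I$ and scan the samples of $\mathcal T_j$ in order. Whenever $n_t^\top Q^{-1}n_t>1$, mark $t$ and add $n_tn_t^\top$ to $Q$. Each mark at least doubles $\det Q$, so after $k$ marks

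$$2^kw^{2m}\le\det Q\le(1+k)^m.$$

Hence the number of marks is less than some integer $K=O(j+1)$, and $Q\preceq KI$ throughout.

Removing the marked samples leaves at most $K$ runs of consecutive samples, and $Q$ is constant on each. Let $t$ belong to a run, and let $s<t$ be a marked sample of the interval. Then $S_t\subseteq S_s'+wB$, so (20) gives

$$|\langle n_s,\theta-\theta'\rangle|\le3w\qquad\text{for all }\theta,\theta'\in S_t.$$

It follows that the sets $Q^{1/2}S_t$ have diameter at most $R=3w\sqrt K$. Their drift bounds $\sqrt K\varepsilon_t$ sum to at most $R$ within the run. For an unmarked $t\in\mathcal T_j$ and any $\theta\in S_t'$, the Cauchy–Schwarz inequality gives

$$\|Q^{1/2}(\theta-\theta_t)\|\ge\langle n_t,\theta-\theta_t\rangle\ge\eta_t>\frac w{2\kappa}.$$

Now apply Lemma 3(b) and (13) to the sets $Q^{1/2}S_t$ and $Q^{1/2}S_t'$. They show that a run contains $O\bigl((\kappa\sqrt K)^{(m+1)/2}\bigr)$ samples of $\mathcal T_j$. Counting all runs, marks and intervals,

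$$|\mathcal T_j|=O\Bigl((1+2^jP)\,(j+1)^{\frac{m+5}4}\,\kappa^{\frac{m+1}2}\Bigr).$$

Each sample of $\mathcal T_j$ has $\eta_t^2\le4^{-j}\kappa^{-2}$. The resulting series in $j$ converges, and its sum is $O(\kappa^{(m-3)/2}(1+P))$. ∎

Thus P, PI and PID structures with bounded regressors, for instance with bounded errors and a clamped integrator, attain $O(1+P_{t_f})$ without any lower bound on the slopes.

Dropping convexity matters here too. Where the minimum in (2) passes between two positive errors with different slopes, the derivative of $E_t^2$ jumps downward. The cost can therefore be nonconvex even when all outputs are linear.

## IV. WORST-CASE EXAMPLES

Fix $m$, $\kappa\in[1,\infty]$ and $\mu_2>0$. Let $\mathcal I$ be the class of instances with the following properties:

- $\Theta=B$ and $C_t(\theta)=1+\langle\phi_t,\theta\rangle$ for prescribed vectors $\phi_t\in B$.
- Every $J_t$ is convex and has minimum zero.
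- Assumptions 1–3 hold with $\bar c=1$, $\underline c=1/\kappa$ and $\varepsilon_t=(t+1)^{-\mu_2}$.

On this class one may take $D=2$, $L=1$, $\bar e=2$ and $\Lambda=4$.

We specify instances through differentiable functions $E_t$. They are realized in (1) by the clock $x_t=t$ and two outputs with unit weights, where $h_2(t,u)=\bar y_2-E_t(u)$ and $u_{\max}=5$. The current limit is then never active. Algorithms may be randomized, and may know $t_f$ and all the $\phi_t$ in advance.

**Theorem 3.** *Let $t_f\ge1$, $\nu=\min\{\mu_2,1\}$ and $\chi=\min\{\kappa,\,t_f^{2\nu/(m+1)}\}$.*

*(a) Every algorithm has expected regret at least $(1+P_{t_f})/8$ on some instance of $\mathcal I$.*

*(b) Let $m\ge4$. Every algorithm that almost surely avoids overshoot on each instance of $\mathcal I$ has, on some instance, expected regret at least*

$$\frac1{384}\,t_f^{1-\nu}\,(\chi/32)^{(m-3)/2}.\tag{22}$$

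*Proof.* Call a sample *idle* if $\phi_t=0$ and $E_t(u)=1-u$. At such a sample every parameter is optimal, and nothing is revealed.

(a) Let $t_0=0$, and let $t_{j+1}$ be the first time, if any, with $P_{t_{j+1}}-P_{t_j}\ge1$. Suppose that $n$ of these times lie in $[0,t_f]$. Since $\varepsilon_t\le1$, we have $P_{t_f}<2(n-1)+1$.

Fix a unit vector $z$ and independent uniform signs $\sigma_j$. At time $t_j$, take

$$\phi_{t_j}=z,\qquad\theta_{t_j}^\star=\sigma_jz/2,\qquad E_{t_j}(u)=1+\sigma_j/2-u.$$

All other samples are idle, and the drift bounds allow $\theta_t^\star$ to move between these values. The current $u_{t_j}$ is independent of $\sigma_j$, so the expected regret at $t_j$ is at least $1/4$. Some choice of signs therefore gives expected regret at least $n/4\ge(1+P_{t_f})/8$.

(b) If $\chi<32$, the claim follows from (a), since $1+P_{t_f}\ge t_f^{1-\nu}$. Otherwise put

$$\eta=8/\chi\le1/4,\qquad N=\bigl\lceil(4\eta)^{-(m+1)/2}\bigr\rceil.$$

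*Candidate parameters.* Let $Z$ be a maximal set of unit vectors whose pairwise inner products are at most $1-2\eta$. The caps $\{x:\|x\|=1,\ \langle x,z\rangle\ge1-2\eta\}$, $z\in Z$, cover the sphere. The convex hull of each cap lies in a ball of radius $2\sqrt\eta$. By monotonicity of surface area, $|Z|\ge(4\eta)^{-(m-1)/2}$.

Scale $Z$ by each of the radii $1,1-\eta,1-2\eta,\dots$ that is at least $1/2$. There are at least $1/(2\eta)$ such radii, so this gives at least $N$ points. List $N$ of them as $\pi_k=\varrho_kz_k$, with $z_k\in Z$ and nonincreasing radii $\varrho_k$. Then

$$\varrho_k-\langle z_k,\theta\rangle\in[\eta,2]\qquad\text{for }\theta\in\{0,\pi_{k+1},\dots,\pi_N\}.\tag{23}$$

Indeed, a later point of the same radius gives at least $2\eta\varrho_k\ge\eta$. A point of smaller radius has norm at most $\varrho_k-\eta$.

*Error functions.* For $\ell\in[\eta,2]$, define a continuously differentiable function $F_\ell$ by $F_\ell(0)=\eta/2$ and

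$$-F_\ell'=1\ \text{ on }(-\infty,0],\qquad-F_\ell'=\frac\eta{4\ell-\eta}\ \text{ on }[\eta/2,\infty),$$

with $F_\ell'$ affine in between. Integration gives $F_\ell(\ell)=0$. The slopes $-F_\ell'$ lie in $[\eta/8,1]\subseteq[1/\kappa,1]$.

The function $F_\ell^2$ is convex, because $F_\ell''$ is nonnegative and vanishes outside $[0,\eta/2]$, an interval on which $F_\ell>0$. On $(-\infty,0]$, the function $F_\ell$ does not depend on $\ell$ and is at least $\eta/2$.

*Reference instance.* Let $n=\lceil t_f^\nu\rceil$, so that $N\le n\le t_f$. Place blocks of $N$ consecutive samples at times $0,2n,4n,\dots$, keeping those that fit in $[0,t_f]$. There are at least $t_f/(3n)\ge t_f^{1-\nu}/6$ blocks. All other samples are idle.

Take $\theta_t^\star=0$ throughout. At the $k$th sample of each block, set

$$\phi_t=-z_k,\qquad E_t(u)=F_\ell\bigl(u-C_t(\pi_k)\bigr),\qquad\ell=\varrho_k-\langle z_k,\theta_t^\star\rangle.\tag{24}$$

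Then $E_t(C_t(\theta_t^\star))=F_\ell(\ell)=0$, and the instance belongs to $\mathcal I$.

*Alternative instances.* Fix a block and an index $l\le N$. Keep all the $\phi_t$ and all earlier blocks unchanged, but let $\theta_t^\star=\pi_l$ from the start of this block onward.

This respects the drift bounds. For the first block, it is a choice of $\theta_0^\star$. A later block exists only if $\nu<1$, and it is preceded by at least $n$ idle samples with $\varepsilon_t\ge t_f^{-\nu}$. These allow the move from $0$ to $\pi_l$.

Use (24) at samples $k<l$ of the block, as (23) permits. From its $l$th sample onward, use $E_t(u)=C_t(\pi_l)-u$. This instance also belongs to $\mathcal I$.

*Indistinguishability.* There are finitely many alternatives, so almost every random seed avoids overshoot on all of them. Fix such a seed. We claim that, on the reference instance, $u_t\le C_t(\pi_l)$ at the $l$th sample of every block.

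Suppose this holds for the samples $k<l$ of a block. At those samples, the argument of $F_\ell$ in (24) is nonpositive. The reference instance and alternative $l$ therefore produce identical histories before sample $l$, and the algorithm chooses the same current on both. On the alternative, that current is at most $u_t^\star=C_t(\pi_l)$. The claim follows by induction.

Hence $e_t\ge\eta/2$ at every block sample of the reference instance. Each block contributes regret at least

$$N\eta^2/4\ge(4\eta)^{-(m-3)/2}/64=(\chi/32)^{(m-3)/2}/64.$$

Multiplying by the number of blocks gives (22). ∎

Part (a) shows that all three regret orders in Theorem 1 are optimal, even for algorithms that may overshoot.

For $\mu_2\ne1$, the quantity $1+P_{t_f}$ has order $t_f^{1-\nu}$. The bounds (19) and (22) then agree uniformly in $\kappa$ and $t_f$, up to constants depending on $m$ and $\mu_2$. For $\mu_2=1$, they agree within a logarithmic factor.

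In particular, for $m\ge4$ and $\underline c=0$, the optimal regret exponent without overshoot is $1-4\nu/(m+1)$. The hypothesis $\underline c>0$ therefore cannot be dropped from Theorem 1. For $\kappa>32$, the constant in that theorem must also grow exponentially with $m$.

These extra costs come from forbidding overshoot. On $\mathcal I$ we have $e_t(u_t^\star-u_t)\ge e_t^2$, so the constant-step update $\theta_{t+1}=\operatorname{proj}_B(\theta_t+e_t\phi_t)$ satisfies

$$\|\theta_{t+1}-\theta_t^\star\|^2\le\|\theta_t-\theta_t^\star\|^2-e_t^2.$$

Telescoping as in [8] gives regret at most $4(1+P_{t_f})$, for every $m$ and $\kappa$.

## V. CONCLUSION

Given bounds on the drift and the output slopes, the bang-ride current can be learned from below with regret linear in the total drift. This improves the regret orders of [1] to the optimal ones and answers its question on constraint satisfaction. For affine controllers, slope uncertainty affects the order of the regret only from four parameters onward.

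Several limitations remain. Measurements are exact, and the drift condition is a hypothesis on the closed loop, as in [1]. The lower bounds concern the class covered by the theorems, and a particular cell and controller may admit smaller regret. Algorithm 1 is more expensive than a gradient step and has not been tested numerically. For non-affine structures, we have neither an efficient implementation nor the optimal dependence on $\kappa$.
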